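# How many flat directions make a saddle point hard to escape?

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a degenerate critical point, the gradient and the Hessian cannot tell a saddle from a local minimum. Anandkumar and Ge showed that third order local minima can be found efficiently, while fourth order local minima are NP-hard to find. In their hard instance every direction is flat. We determine what happens when the Hessian has only $k$ zero eigenvalues. For every order $p$, local minimality of order $p$ can be tested, and approximately attained, at a cost of $p^{O(k)}$ times a polynomial in the dimension. For testing, the exponent is at least $k-1$ under the strong exponential time hypothesis. For true local minima, two flat directions already give NP-hardness, even if the function is strongly convex in all other variables. With one flat direction, local minimality can be decided with polynomially many arithmetic operations.

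## 1 Introduction

Local search for non-convex optimization is well understood when each saddle point has a direction of negative curvature. The remaining obstacles are critical points whose Hessian is positive semidefinite (p.s.d.) and singular. Anandkumar and Ge [2016] grade these points by their *order*: $x$ is a $p$-th order local minimum if $f(y)\ge f(x)-O(\|y-x\|^{p+1})$ near $x$. They place the limit of efficient computation between orders three and four.

Their hard instance is as degenerate as possible. Its Hessian at the origin is the zero matrix, so all $n$ directions are flat. The mildest degeneracies, which appear first when the parameters of a model are varied, have only one or two flat directions. We therefore ask how the cost of escaping a saddle point depends on the *nullity* of its Hessian.

One might expect bounded nullity to make the problem easy, since the curved directions can be eliminated by convex minimization. We show that this is true at every fixed order, and false for true local minima once the nullity reaches two. Eliminating the curved directions can evaluate an arbitrary arithmetic circuit on the flat ones.

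### 1.1 Summary of Results

We first go beyond the third order for functions with few flat directions.

**Theorem 1 (Informal).** *At a critical point of nullity $k$ of a polynomial of size $s$, local minimality of order $p$ can be decided in time $p^{O(k)}\mathrm{poly}(s)$ (see Theorem 5). For smooth functions whose second order local minima have nullity at most $k$, there is an algorithm with a similar cost per iteration that converges to $p$-th order local minima (see Theorem 6).*

Thus every fixed order can be tested in polynomial time up to nullity $O(\log n)$. Our main result shows that the dependence on $p$ cannot be removed.

**Theorem 2 (Informal).** *Deciding whether the origin is a local minimum of a quartic polynomial is coNP-hard, even if the Hessian there is $\mathrm{diag}(0,0,1,\dots,1)$. Finding a point within constant distance of a local minimum is NP-hard, even for well-behaved functions that are strongly convex in all but two variables (see Theorem 7). Under the strong exponential time hypothesis, the exponent of $p$ in the test of Theorem 1 is at least $k-1$ (see Theorem 8).*

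Finally, we identify the complexity of local minimality at every nullity.

**Theorem 3 (Informal).** *Local minimality at nullity $k$ is polynomial time equivalent to nonnegativity of an arithmetic circuit in $k-1$ variables (see Theorem 9).*

For $k=1$ the circuit computes an integer, and deciding its sign is the problem PosSLP. This takes polynomially many arithmetic operations, although its bit complexity is open.

### 1.2 Related Work

Murty and Kabadi [1987] proved that testing local minimality of a quartic is coNP-hard. Ahmadi and Zhang [2022b] proved that deciding whether a quartic has a local minimum is NP-hard. Like Anandkumar and Ge, they use quartic forms, whose Hessian vanishes at the origin. By Theorem 5, no reduction that works at a fixed order can reach constant nullity unless P = NP. Local minimality of cubics can be tested in polynomial time [Ahmadi and Zhang, 2022a], so the degree in Theorem 2 is the least possible.

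Higher derivative tests at nullity one go back to Cushing [1975]. Gortler, Holmes-Cerfon and Theran [2025] develop such tests for the rigidity of frameworks. They note that testing one order after another does not decide rigidity efficiently, even at nullity one. Guo and Pham [2020] classify isolated degenerate critical points by symbolic computation. Cartis, Gould and Toint [2020] reach criticality of any order with few evaluations, but their subproblems are global polynomial optimization problems in $n$ variables.

The closest threshold result is due to Kontogiannis, Pagourtzis and Panageas [2026]. They show that finding a local minimum of a quadratic over a polytope is easy with one *negative* eigenvalue and NP-hard with two. That hardness relies on the inequality constraints. Our problem is unconstrained, and its Hessian is p.s.d. at the point being tested.

We use several known ideas. Eliminating curved directions is the splitting lemma [Gromoll and Meyer, 1969]. Enforcing circuit gates by squared penalties is standard; Fearnley et al. [2024] do so for circuits with two inputs. Combining Newton's method with a separation bound follows Tiwari [1992] and Allender et al. [2009]. Encoding satisfiability in one variable is due to Plaisted [1984], and with Chebyshev polynomials to Perrucci and Sabia [2007]. From that encoding, Bläser, Dörfler and Jindal [2024] derived coNP-hardness of nonnegativity for univariate circuits. Their theorem and our Lemma 4 suffice for the first sentence of Theorem 2. For the other two statements we need an encoding with simple zeros and nearly optimal degree.

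## 2 Preliminaries

We use $\|\cdot\|$ for the Euclidean norm of vectors and the spectral norm of matrices and tensors.

### 2.1 Critical Points

**Definition 1** (Anandkumar and Ge, 2016). A critical point $x$ is a *$p$-th order local minimum* if, for some $C$, the inequality $f(y)\ge f(x)-C\|y-x\|^{p+1}$ holds in a neighborhood of $x$.

We always take $p\ge2$, so the Hessian at such a point is p.s.d. A local minimum is a $p$-th order local minimum for every $p$. A *critical point of nullity $k$* is a critical point whose Hessian is p.s.d. with a $k$-dimensional kernel. We assume $k\geq 1$.

In decision problems, the input is a rational point and a rational polynomial of degree at most $d$, where $d\ge4$ is a fixed constant. We write $s\ge n$ for the length of the input.

### 2.2 Circuits and Quantifier Elimination

A *circuit* builds a polynomial from its variables and the constant $1$ by the operations $+,-,\times$. The *strong exponential time hypothesis* (SETH) states that for each $\delta>0$ there is an $r$ such that $r$-SAT on $m$ variables cannot be solved in time $O(2^{(1-\delta)m})$.

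**Theorem 4** (Renegar, 1992; Basu, Pollack and Roy, 2006, Chapter 14). *Consider a prenex formula over the reals with at most one free variable, at most two quantifier blocks and $O(1)$ atoms. Suppose its polynomials have degree at most $D$, where $D\ge2$, and $\tau$-bit integer coefficients. Let $K$ be the product of the block sizes. An equivalent quantifier-free formula can be computed in time $D^{O(K)}\mathrm{poly}(\tau)$, and its polynomials have integer coefficients of $\tau D^{O(K)}$ bits.*

A boundary point of the subset of $\mathbb R$ defined by such a formula is a root of one of the nonzero output polynomials. By Cauchy's root bound, it is either zero or has absolute value greater than $2^{-\tau D^{O(K)}}$. We call this the *separation bound*.

## 3 Overview of the Splitting Reduction

We recall how to eliminate the curved directions, with the constants needed later. Write $x=(u,v)\in\mathbb R^k\times\mathbb R^{n-k}$. Let $0<\gamma\le1$, $\rho=\gamma/4$ and $\Omega=\{\|u\|\le\rho,\ \|v\|\le\rho\}$.

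**Lemma 1.** *Suppose that $\|\nabla^3f\|\le1$ on $\Omega$, that $\|\nabla f(0)\|\le\gamma^2/64$, that $\nabla^2_{uv}f(0)=0$ and that $\nabla^2_{vv}f(0)\succeq\gamma I$. Then $\nabla^2_{vv}f\succeq\frac\gamma2I$ on $\Omega$. For $\|u\|\le\rho$, the minimizer $\varphi(u)$ of $f(u,\cdot)$ over $\|v\|\le\rho$ satisfies*
$$\|\varphi(u)\|\le\frac{2\|\nabla f(0)\|+\|u\|^2}{\gamma}\le\frac{3\rho}8 .$$
*In particular, $\nabla_vf(u,\varphi(u))=0$.*

*Proof.* On $\Omega$ the Hessian differs from $\nabla^2f(0)$ by at most $\sqrt2\rho\le\gamma/2$. Strong convexity gives $\|\varphi(u)\|\le\frac2\gamma\|\nabla_vf(u,0)\|$. Taylor's theorem gives $\|\nabla_vf(u,0)\|\le\|\nabla f(0)\|+\|u\|^2/2$. ∎

We call $g(u)=f(u,\varphi(u))$ the *reduced function*.

**Lemma 2.** *Suppose in addition that $\nabla f(0)=0$. The origin is a local minimum, a strict local minimum, or a $p$-th order local minimum of $f$ exactly when it has the same property for $g$.*

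*Proof.* We have $\varphi(0)=0$, so $g(0)=f(0)$. On $\Omega$ we have $f(u,v)\ge g(u)$, with equality exactly when $v=\varphi(u)$. The claims follow because $\|u\|\le\|(u,v)\|$ and $\|(u,\varphi(u))\|\le2\|u\|$. ∎

A polynomial with a critical point of nullity $k$ can be put in this setting in polynomial time. Translate so that the point is $0$ and $f(0)=0$. Choose rational coordinates in which $u$ parametrizes the kernel of the Hessian. Scale $f$ so that its second and third derivatives have norm at most $1$ on the unit ball. Then $A=\nabla^2_{vv}f(0)$ is a rational positive definite matrix, so we can compute a valid $\gamma$ with $\mathrm{poly}(s)$ bits. We call the resulting instance *normalized*.

## 4 Testing the $p$-th Order Condition

**Theorem 5.** *Given a polynomial, a critical point of nullity $k$ and an integer $p\ge2$, one can decide whether the point is a $p$-th order local minimum with $p^{O(k)}\mathrm{poly}(s)$ bit operations.*

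The test computes the Taylor polynomial of $g$, which has at most $(p+1)^k$ terms, and applies Theorem 4 in $k$ variables. The proof is in Appendix A.1.

**Remark 1.** Flat directions that come from a redundant parametrization need not be counted. Suppose that near $x$ we have $f=h\circ\pi$, where $\pi$ is a smooth submersion to $\mathbb R^{n-j}$. On a generic affine subspace of codimension $j$ through $x$, the map $\pi$ is a local diffeomorphism. Restricting $f$ to that subspace preserves local minimality of every order and lowers the nullity by $j$. This requires knowing $j$, but not $\pi$.

## 5 Algorithm for Finding $p$-th Order Optimal Points

We now consider a general smooth function, accessed through its values, gradients and Hessians. In this section an *operation* is one such evaluation, an eigendecomposition, or an arithmetic operation. Let $x_0$ be the starting point.

**Assumption 1.** The function $f$ is $C^{p+1}$, its derivatives of orders $2,\dots,p+1$ have norm at most $1$, and $\Delta=f(x_0)-\inf f$ is finite.

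**Assumption 2.** There is a $\gamma\in(0,1]$ with the following property. If $f(z)\le f(x_0)$, $\|\nabla f(z)\|\le\gamma$ and $\nabla^2f(z)\succeq-\gamma I$, then at most $k$ eigenvalues of $\nabla^2f(z)$ are below $\gamma$.

The bound $1$ is a choice of scale. If the level set $\{f\le f(x_0)\}$ is compact, Assumption 2 holds exactly when all second order local minima in it have nullity at most $k$. Indeed, a limit of counterexamples with $\gamma\to0$ is a second order local minimum of larger nullity.

Fix $\epsilon\in(0,1)$, and set $\kappa=(p+1)^k(3pk)^p$ and $\eta=\epsilon/(6\kappa)$. Let $\mathcal N=\{\alpha/p:\alpha\in\mathbb Z_{\ge0}^k,\ \sum_i\alpha_i\le p\}$, a subset of the unit ball.

**Algorithm 1.** Start at $z=x_0$, and repeatedly perform the first step that applies.

1. If $\|\nabla f(z)\|>\gamma^2/64$, move to $z-\nabla f(z)$.
2. If $\nabla^2f(z)$ has an eigenvalue below $-\gamma$, move a distance $\gamma$ along its eigenvector. Choose the sign that makes the inner product with $\nabla f(z)$ nonpositive.
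3. Otherwise take orthonormal coordinates $(u,v)$ centered at $z$, with $u$ corresponding to the $k$ smallest eigenvalues. Let $g$ be the reduced function. For each $r=\rho2^{-j}$ with $0\le j\le\lceil\log_2(1/\epsilon)\rceil$:
   - Compute $g(rw)$ to accuracy $\eta$ for all $w\in\mathcal N$, and interpolate by a polynomial $\pi_r(w)$ of degree at most $p$.
   - Find a point $w_r$ that minimizes $\pi_r$ over the unit ball to accuracy $\eta$.
   - Find a point $x_r$ with $f(x_r)\le g(rw_r)+\eta$.

   If some $x_r$ has $f(x_r)\le f(z)-\epsilon$, move to it. Otherwise return $z$.

Lemma 1 applies in step 3 by Assumption 2. The next lemma says that this step is almost as good as a global search of an $n$-dimensional ball.

**Lemma 3.** *There is a constant $C_0=C_0(p,k,\gamma)$ such that*
$$f(x_r)\le\min_{\|y-z\|\le r}f(y)+C_0r^{p+1}+\epsilon .$$
*Step 3 takes $p^{O(k)}\mathrm{poly}(n,1/\gamma,\log(1/\epsilon))$ operations.*

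The proof is in Appendix A.2.

**Theorem 6.** *Under Assumptions 1 and 2, Algorithm 1 stops within $1+\Delta\max\{1/\epsilon,\,2^{13}/\gamma^4\}$ iterations, each of cost $p^{O(k)}\mathrm{poly}(n,1/\gamma,\log(1/\epsilon))$. Its output satisfies*
$$f(y)\ge f(z)-C\|y-z\|^{p+1}-2\epsilon\qquad\text{whenever }\|y-z\|\le\gamma/4,$$
*where $C$ depends only on $p,k,\gamma$. As $\epsilon\to0$, every limit point of the outputs is a $p$-th order local minimum.*

*Proof.* Step 1 lowers $f$ by at least $\|\nabla f(z)\|^2/2\ge\gamma^4/2^{13}$. Step 2 lowers it by at least $\gamma^3/2-\gamma^3/6$. Step 3 lowers it by at least $\epsilon$ or stops. This bounds the number of iterations.

Let $z$ be the output and let $\|y-z\|\le\rho$. If $\|y-z\|\le\epsilon$, the gradient and Hessian bounds give $f(y)\ge f(z)-\epsilon$. Otherwise some radius in step 3 satisfies $\|y-z\|\le r\le2\|y-z\|$. Since $f(x_r)>f(z)-\epsilon$, Lemma 3 gives the inequality with $C=2^{p+1}C_0$.

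Neither $C$ nor $\rho$ depends on $\epsilon$. A limit point $x$ therefore satisfies $f(y)\ge f(x)-C\|y-x\|^{p+1}$ for $\|y-x\|<\rho$, which also forces $\nabla f(x)=0$. ∎

## 6 Hardness for Finding a Local Minimum with Two Flat Directions

Following Anandkumar and Ge, we call a $C^\infty$ function *well-behaved* if it has a global minimizer in the unit ball, its first five derivatives are bounded on that ball, and it increases along every ray from the origin outside the ball. Our derivative bounds will be absolute constants.

To confine a polynomial to the ball we use one fixed smooth function:
$$W(\tau)=2(\tau-\tfrac14)^2e^{-1/(\tau-1/4)}\ \text{ for }\tau>\tfrac14,\qquad W(\tau)=0\ \text{ otherwise}.$$

**Theorem 7.** *From a 3-CNF formula one can compute in polynomial time a quartic polynomial $F(x)$, with $x=(u,y)\in\mathbb R^2\times\mathbb R^{n-2}$, such that $\nabla F(0)=0$, $\nabla^2F(0)=\mathrm{diag}(0,0,1,\dots,1)$, and $f(x)=F(x)+W(\|x\|^2)$ has the following properties.*

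1. *It is well-behaved, and $\nabla^2_{yy}f\succeq\frac78I$ on all of $\mathbb R^n$.*
2. *If the formula is unsatisfiable, the origin is its global minimizer and its only critical point.*
3. *If the formula is satisfiable, it has no local minimum with $\|x\|<1/2$.*

*Hence testing local minimality of a quartic at nullity two is coNP-hard, and finding a point within distance $1/5$ of a local minimum of $f$ is NP-hard.*

By property 1, the Hessian of $f$ has at most two eigenvalues below $7/8$ at every point.

**Theorem 8.** *Assume SETH, and fix $k\ge2$ and $\epsilon>0$. No algorithm decides $p$-th order local minimality of quartics at critical points of nullity $k$ in time $p^{k-1-\epsilon}\mathrm{poly}(s)$.*

Both proofs use one curved direction for each instruction of a program.

**Definition 2** (graded program). Give the variables $u_1,\dots,u_k$ weight $1$. A *graded program* is a list of instructions $y_i=q_i(u,y_1,\dots,y_{i-1})$, for $i=1,\dots,N$. Each $q_i$ is a rational quadratic form whose monomials all have the same weight $d_i\geq 2$, and $y_i$ receives weight $d_i$. We require $D=d_N$ to be the largest weight. Executing the instructions expresses $y_N$ as a form $P(u)$ of degree $D$, which the program *computes*.

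We can append the product of two variables to a program. We can also append a linear combination of $y$-variables of equal weight, by combining their quadratic forms. The requirement on $d_N$ is met by discarding unused instructions.

Let $c=1/100$. Given a graded program, let $\Sigma$ be the sum of the absolute values of its coefficients. Put $\delta=c/(1+\Sigma)$ and $b=\delta\,(q_1,\dots,q_N)$. Then
$$\|b(x)\|\le c\|x\|^2,\qquad\|\partial b(x)\|\le2c\|x\|,\qquad\|\partial^2b\|\le2c. \tag{1}$$
Define
$$\zeta(x)=y-b(x),\qquad F(x)=\tfrac12\|\zeta(x)\|^2+c\,y_N^3 .$$
The system $\zeta=0$ is triangular, so it has a unique solution $y=Y(u)$. By induction, $Y_i$ is $\delta^{d_i-1}$ times the form computed by instruction $i$. In particular, $Y_N=\delta^{D-1}P$.

The output is cubed so that the gain from violating an instruction is smaller than the quadratic penalty for doing so.

**Lemma 4.** *The origin is a critical point of $F$ with Hessian $\mathrm{diag}(0_k,I_N)$. If $P\ge0$ on $\mathbb R^k$, the origin is a local minimum. Otherwise it is not a local minimum of order $3D$.*

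*Proof.* The first claim holds because $F=\frac12\|y\|^2+O(\|x\|^3)$.

For $\|u\|\le1$, (1) shows that $b(u,\cdot)$ is a $\frac12$-contraction of the unit ball. Its fixed point is $Y(u)$. Since $y-Y(u)=\zeta(x)+b(u,y)-b(u,Y(u))$, we get
$$\|y-Y(u)\|\le2\|\zeta(x)\|\qquad\text{for }\|x\|\le1. \tag{2}$$

Suppose $P\ge0$ and $\|x\|\le1$. If $y_N\ge0$, then $F(x)\ge0$. If $y_N<0$, then (2) gives $|y_N|^3\le y_N^2\le4\|\zeta\|^2$, so $F(x)\ge(\frac12-4c)\|\zeta\|^2\ge0$.

Suppose $P(u)<0$. For small $t>0$ the point $(tu,Y(tu))$ has norm $O(t)$. The value of $F$ there is $c\,Y_N(u)^3t^{3D}$, a negative multiple of $t^{3D}$. ∎

For the search problem we must also control the critical points away from the origin.

**Lemma 5.** *Let $f(x)=F(x)+W(\|x\|^2)$.*

1. *The function $f$ is well-behaved, and $\nabla^2_{yy}f\succeq\frac78I$ everywhere.*
2. *If $P(u)>0$ for all $u\ne0$, the origin is the only critical point of $f$.*
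3. *If $P$ takes a negative value and $\nabla P\ne0$ at every nonzero root of $P$, then $f$ has no local minimum of order $3D$ with $\|x\|<1/2$.*

The last ingredient stores a truth assignment in the digits of $k-1$ angles.

**Lemma 6.** *Fix $k\ge2$, $r\ge3$ and $\ell\ge1$ with $4^{\ell+2}\ge10(k-1)$. From an $r$-CNF formula on $m$ variables one can construct in polynomial time a graded program for a form $P$ in $k$ variables, of degree*
$$D=O\big(2^{(1+2/\ell)\,m/(k-1)}\log m\big).$$
*If the formula is unsatisfiable, then $P(u)>0$ for all $u\ne0$. If it is satisfiable, then $P$ takes a negative value. If $k=2$, then $\nabla P\ne0$ at every nonzero root of $P$.*

Both lemmas are proved in Appendix A.3.

*Proof of Theorem 7.* Apply Lemma 6 with $k=2$, $r=3$ and $\ell=1$, and then apply Lemmas 4 and 5. The origin is a local minimum of $F$ exactly when the formula is unsatisfiable. A point within $1/5$ of a local minimum of $f$ has norm at most $1/5$ in the unsatisfiable case, and at least $3/10$ in the satisfiable case. ∎

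*Proof of Theorem 8.* We may assume $\epsilon<k-1$. Choose an admissible $\ell$ so large that $\theta=(1+2/\ell)(1-\frac{\epsilon}{k-1})<1$. This choice does not depend on $r$. By Lemmas 4 and 6, an $r$-CNF formula is unsatisfiable exactly when the origin is a local minimum of $F$ of order $p=3D$. The supposed algorithm would solve $r$-SAT in time $2^{\theta m}\mathrm{poly}(m)$ for every $r$. ∎

**Remark 2.** For analytic $F$, the local minima are exactly the Lyapunov stable equilibria of $\dot x=-\nabla F(x)$ [Absil and Kurdyka, 2006]. Stability of an equilibrium of a cubic vector field is therefore coNP-hard to decide, even when the Jacobian is $\mathrm{diag}(0,0,-1,\dots,-1)$.

## 7 Exact Complexity at Every Nullity

Let $\mathrm{LocMin}_k$ be the problem of deciding whether a critical point of nullity $k$ of a polynomial is a local minimum. Let $\mathrm{Nonneg}_j$ be the problem of deciding whether a circuit in $j$ variables is nonnegative on $\mathbb R^j$.

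**Theorem 9.** *For every $k\ge1$, the problems $\mathrm{LocMin}_k$ and $\mathrm{Nonneg}_{k-1}$ reduce to each other in polynomial time, with at most two queries. Strict local minimality at nullity $k$ also reduces to $\mathrm{Nonneg}_{k-1}$.*

One direction follows from Lemma 4. For the other, it suffices to know the sign of $g$ on one sphere of doubly exponentially small radius. Newton's method reaches the required precision in polynomially many steps. The details are in Appendix A.4.

Since $\mathrm{Nonneg}_0$ is PosSLP up to adding $1$, we obtain the following.

**Corollary 1.** *At nullity one, local minimality and strict local minimality can be decided with $\mathrm{poly}(s)$ exact arithmetic operations and comparisons. Moreover, $\mathrm{LocMin}_1$ is in P if and only if PosSLP is.*

Testing one order after another would not give this bound. Compute $P(u)=-u^{2^N}$ by repeated squaring. By (2), $F\ge-4c|Y_N(u)|^3$ near the origin. The origin is thus a saddle point that is a $p$-th order local minimum for all $p<3\cdot2^N$.

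**Remark 3.** A pinned framework is rigid exactly when it is a strict local minimum of the quartic energy $\sum_{ij}(\|q_i-q_j\|^2-l_{ij}^2)^2$, where the $l_{ij}$ are its bar lengths. The kernel of the Hessian is the space of first order flexes. For rational frameworks in which this space has dimension one, Corollary 1 decides rigidity with polynomially many arithmetic operations. This is the case discussed by Gortler, Holmes-Cerfon and Theran [2025].

## 8 Conclusion

The difficulty of a degenerate saddle point depends on both its order and its nullity. Orders up to three are tractable at every nullity, and nullity one is tractable at every order in the arithmetic model. Beyond these cases the cost of testing grows as $p^{\Theta(k)}$ under SETH, and two flat directions make true local minima NP-hard to find.

Some questions remain. What is the exact exponent of $p$, between $k-1$ and $O(k)$? Our hard instances have exponentially large order, as they must. Which learning problems have saddle points of small order and small nullity, once the redundant directions of Remark 1 are removed?

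## A Omitted Proofs

### A.1 Proof of Theorem 5

Normalize the instance, and put $\Psi(u,v)=v-A^{-1}\nabla_vf(u,v)$. Every monomial of $\Psi$ has degree between $2$ and $d-1$, and $\varphi(u)=\Psi(u,\varphi(u))$.

Let $\varphi_j$ be the Taylor polynomial of $\varphi$ of degree $j$. Then $\varphi_1=0$ and $\Psi(u,\varphi)-\Psi(u,\varphi_j)=O(\|u\|^{j+2})$. Hence $\varphi_{j+1}$ is the truncation of $\Psi(u,\varphi_j(u))$ to degree $j+1$. The Taylor polynomial $g_p$ of $g$ is the truncation of $f(u,\varphi_p(u))$ to degree $p$. Computing it takes $p^{O(k)}\mathrm{poly}(s)$ arithmetic operations.

Next we bound the bit sizes. Let $Q$ be a common denominator of the coefficients of $\Psi$. The map $Q^{-1}\Psi(Qu,Qv)$ has integer coefficients. By the recursion, so does the Taylor series of $Q^{-1}\varphi(Qu)$.

Let $M\ge1$ bound the sum of the absolute values of the coefficients of $\Psi$, and let $\sigma=1/(2dM)$. For complex $u$ with $\|u\|_\infty\le\sigma$, the map $\Psi(u,\cdot)$ is a $\frac12$-contraction of the polydisc $\|v\|_\infty\le\sigma$. Its fixed point is holomorphic in $u$ and agrees with $\varphi$ near $0$. Cauchy's estimate bounds the coefficients of degree $j$ by $\sigma^{1-j}$. Since $Q$ and $M$ have $\mathrm{poly}(s)$ bits, all numbers in the computation have $p\cdot\mathrm{poly}(s)$ bits.

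Finally, $g-g_p=O(\|u\|^{p+1})$. By Lemma 2, the origin is a $p$-th order local minimum exactly when
$$\exists C\ \forall u:\quad C>0\ \wedge\ \big(C\|u\|^2>1\ \vee\ g_p(u)\ge0\ \vee\ g_p(u)^2\le C\|u\|^{2p+2}\big).$$
Theorem 4 decides this sentence with $K=k$ and $D=2p+3$. ∎

### A.2 Proof of Lemma 3

By the implicit function theorem, $\varphi$ is $C^p$ and $\partial\varphi=-(\nabla^2_{vv}f)^{-1}\nabla^2_{vu}f$. Also $\nabla g(u)=\nabla_uf(u,\varphi(u))$. Differentiate these identities repeatedly, using Assumption 1 and $\|(\nabla^2_{vv}f)^{-1}\|\le2/\gamma$. This gives $\|\nabla^{p+1}g\|\le G$ on $\|u\|\le\rho$, for some $G=G(p,\gamma)$.

Put $w_0=1-\sum_{i\ge1}w_i$ and $\alpha_0=p-\sum_{i\ge1}\alpha_i$. The Lagrange basis for the nodes $\mathcal N$ is
$$L_\alpha(w)=\prod_{i=0}^k\binom{pw_i}{\alpha_i}.$$
Each $L_\alpha$ is a product of $p$ affine factors, each bounded by $3pk$ on the unit ball. Hence $\sum_\alpha|L_\alpha|\le\kappa$ there.

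On the unit ball, $g(rw)$ is within $Gr^{p+1}$ of its Taylor polynomial of degree $p$. Interpolation reproduces that polynomial, so
$$|\pi_r(w)-g(rw)|\le2\kappa\,(Gr^{p+1}+\eta).$$
It follows that
$$f(x_r)\le\min_{\|u\|\le r}g(u)+4\kappa Gr^{p+1}+6\kappa\eta .$$
A point $y$ with $\|y-z\|\le r$ has coordinates $(u,v)\in\Omega$ with $\|u\|\le r$, and so $f(y)\ge g(u)$. This proves the inequality with $C_0=4\kappa G$.

For the cost, note that $\log(1/\eta)=\log(1/\epsilon)+\mathrm{poly}(p,k)$. Each value of $g$, and each point $x_r$, takes $O(\gamma^{-1}\log(1/\eta))$ projected gradient steps in $v$. After subtracting $f(z)$ from the data and rounding, the coefficients of $\pi_r$ have $\mathrm{poly}(p,k,\log(1/\epsilon))$ bits. So does a Lipschitz bound for $\pi_r$ on $[-1,1]^k$.

To find $w_r$, run a binary search on the minimum value and then on each coordinate, answering every query by Theorem 4. This gives a small box containing a nearly optimal point of the ball. Take the projection of its center onto the ball. The search costs $p^{O(k)}\mathrm{poly}(\log(1/\epsilon))$. ∎

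### A.3 Omitted Proofs in Section 6

**Proof of Lemma 5.**

*Part 1.* For $\tau>\frac14$ we have $W'(\tau)=(4\tau+1)e^{-1/(\tau-1/4)}$. Thus $W$ is convex and nondecreasing, and $W'(\tau)\ge\tau$ for $\tau\ge1$. The Hessian of $W(\|x\|^2)$ is therefore p.s.d., and it is at least $2\|x\|^2I$ when $\|x\|\ge1$.

Write $F=\frac12\|y\|^2+F_3+F_4$, where $F_3=cy_N^3-\langle y,b\rangle$ and $F_4=\frac12\|b\|^2$. By (1),
$$\|\nabla^2(F_3+F_4)\|\le12c\|x\|+6c^2\|x\|^2\le\tfrac18\max\{1,\|x\|^2\}.$$
This gives $\nabla^2_{yy}f\succeq\frac78I$. For $\|x\|\ge1$,
$$\langle x,\nabla f\rangle=\|y\|^2+3F_3+4F_4+2W'(\|x\|^2)\|x\|^2\ge2\|x\|^4-6c\|x\|^3>0 .$$
So $f$ increases along rays outside the unit ball. It therefore has a global minimizer, and all its critical points satisfy $\|x\|<1$. The derivative bounds follow from (1), since $W$ is fixed.

*Two relations at a critical point.* Let $x$ be critical, and put $\omega=W'(\|x\|^2)\ge0$. The equation $\nabla_yf=0$ reads
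$$(I-\partial_yb)^\top\zeta+3cy_N^2e_N+2\omega y=0 .$$
Since $\|\partial_yb\|\le2c$ and $\|y\|\le 1$, it implies
$$\|\zeta\|\le4cy_N^2+3\omega. \tag{3}$$
Along the curve $t\mapsto(tu,t^{d_1}y_1,\dots,t^{d_N}y_N)$, the residual $\zeta_i$ scales by $t^{d_i}$. The derivative of $f$ along this curve vanishes at $t=1$, so
$$\sum_id_i\zeta_i^2+3cDy_N^3+2\omega\Big(\|u\|^2+\sum_id_iy_i^2\Big)=0. \tag{4}$$

*Part 2.* Suppose $y_N<0$. Since $Y_N(u)\ge0$, (2) and (3) give $|y_N|\le8c|y_N|+6\omega$. Hence $0<|y_N|\le7\omega$, and
$$3cD|y_N|^3\le21c\,\omega Dy_N^2<2\omega Dy_N^2 .$$
This contradicts (4). So $y_N\ge0$, and every term of (4) vanishes. Then $y=Y(u)$ and $P(u)=0$, which gives $x=0$.

*Part 3.* Let $x$ be critical with $\|x\|<1/2$, so that $\omega=0$. By (3) and (4),
$$3cD|y_N|^3=\sum_id_i\zeta_i^2\le16c^2Dy_N^4 .$$
This forces $y_N=0$ and $\zeta=0$. Thus $x=(u,Y(u))$ with $P(u)=0$. If $u=0$, Lemma 4 applies.

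If $u\ne0$, let $u_t=u-t\nabla P(u)$. For small $t>0$, the point $(u_t,Y(u_t))$ is at distance $O(t)$ from $x$. Its value is $c\,Y_N(u_t)^3=-\Theta(t^3)$, whereas $f(x)=0$. So $x$ is not even a third order local minimum. ∎

**Proof of Lemma 6.** Constants in this proof may depend on $k,r,\ell$. Let $B=2^{\ell+2}$ and $\Lambda=\lceil m/(\ell(k-1))\rceil$. Let $T_j$ be the Chebyshev polynomial with $T_j(\cos\theta)=\cos j\theta$. We may assume that there are $M\le(2m)^r$ clauses, each with exactly $r$ literals, allowing repetitions.

*Step 1: storing digits in angles.* Choose pairwise disjoint closed intervals $I_\sigma\subset[0,\pi]$ of length $2\pi/B$, one for each $\sigma\in\{0,1\}^\ell$. This is possible because their total length is $\pi/2$.

Multiplication by $B$ maps every closed interval of length $2\pi/B$ onto the circle $\mathbb R/2\pi\mathbb Z$. Given $\sigma_1,\dots,\sigma_\Lambda$, start at a point of $I_{\sigma_\Lambda}$ and take successive preimages. This yields an angle $\theta$ with
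$$|\theta-\pi/2|\le\pi/B,\qquad B^j\theta\in I_{\sigma_j}\pmod{2\pi}\quad\text{for }1\le j\le\Lambda .$$
Do this for $k-1$ angles independently, and set $u_i=\cos\theta_i$. Since $(k-1)\pi^2/B^2\le1$, we can choose $u_k$ so that $\|u\|=1$.

*Step 2: reading the digits.* The intervals $\cos I_\sigma$ are disjoint. By the Weierstrass theorem, there are fixed rational polynomials $\beta_1,\dots,\beta_\ell$ that map $[-1,1]$ into $[0,1]$, such that on $\cos I_\sigma$ the polynomial $\beta_a$ is within $2^{-r-1}$ of the $a$-th bit of $\sigma$.

Index the Boolean variables by distinct triples $(i,j,a)\in[k-1]\times[\Lambda]\times[\ell]$, and put $\xi_{ija}=\beta_a(T_{B^j}(u_i))$. The *falsity* of a positive literal is $1-\xi$, and that of a negative literal is $\xi$. For a clause $\Gamma$, let $h_\Gamma$ be $2^r$ times the product of the falsities of its literals. Define
$$H=\sum_\Gamma h_\Gamma^L,\qquad L=\lceil\log_28M\rceil .$$

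Suppose the formula is unsatisfiable, and let $\|u\|=1$. Rounding the values $\xi$ gives an assignment that violates some clause. All falsities in that clause are at least $1/2$, so $H(u)\ge1$.

Suppose the formula is satisfiable. Step 1 stores a satisfying assignment in a unit vector $u$. At this vector every $h_\Gamma$ is at most $1/2$, so $H(u)\le1/8$.

*Step 3: the form.* Let $D$ be the least power of two greater than $rLB^\Lambda\max_a\deg\beta_a$. Then $D>\deg H$, and $D$ satisfies the stated bound. Let $Q$ be the $rL$-th power of a common denominator of the coefficients of the $\beta_a$, so that $QH$ has integer coefficients. Define
$$S(u)=8QH(u)+T_D(u_1)-4Q-\tfrac13,\qquad P(u)=\|u\|^DS(u/\|u\|).$$
In the unsatisfiable case, $S\ge4Q-\frac43>0$ on the unit sphere. In the satisfiable case, $S\le\frac23-3Q<0$ at some point of the sphere.

For $j\ge1$, let $\nu_j=\|u\|^{2^j}$ and $\tau_{ij}=\nu_jT_{2^j}(u_i/\|u\|)$. These forms are computed by the graded instructions
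$$\nu_1=\|u\|^2,\quad\tau_{i1}=2u_i^2-\|u\|^2,\quad\nu_{j+1}=\nu_j^2,\quad\tau_{i,j+1}=2\tau_{ij}^2-\nu_j^2 .$$
The expression for $S$ uses $\mathrm{poly}(m)$ products and linear combinations of the $T_{2^j}(u_i)$ and constants. Perform the same operations on the forms $\tau_{ij}$. Before each linear combination, equalize the degrees by multiplying by powers of $\|u\|$. All degrees are even, so each required power is a product of $O(\log D)$ of the $\nu_j$. This gives a graded program of polynomial size for $P$.

*Step 4: simple zeros.* Let $k=2$. Then $S$ is a polynomial in $t=u_1$, and $S+\frac13\in\mathbb Z[t]$. In particular, $S(\pm1)\ne0$.

The derivative $S'\in\mathbb Z[t]$ has leading coefficient $D2^{D-1}$, a power of two. Every root $t$ of $S'$ is therefore integral over $\mathbb Z[\frac12]$, and so is $S(t)+\frac13$. Since $\frac13$ is not integral over $\mathbb Z[\frac12]$, we have $S(t)\ne0$.

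Thus $P(\cos\theta,\sin\theta)=S(\cos\theta)$ has only simple zeros. By homogeneity, $\nabla P\ne0$ at every nonzero root of $P$. ∎

### A.4 Proof of Theorem 9

*From circuits to local minima.* Consider a circuit in $t_1,\dots,t_{k-1}$. For each gate $G$ we compute the form $u_k^eG(u_1/u_k,\dots,u_{k-1}/u_k)$, for some even $e\ge2$.

Represent the input $t_i$ by $u_iu_k$, and the constant $1$ by $u_k^2$. At a product gate, multiply the two forms. At a sum or difference, first equalize the degrees with an even power of $u_k$, obtained by repeated squaring. The degrees and coefficients have polynomially many bits, so we get a graded program of polynomial size.

Since $e$ is even and $\{u_k\ne0\}$ is dense, the output form is nonnegative exactly when the circuit is. Lemma 4 completes the reduction.

*From local minima to circuits.* Normalize the instance. For $0<r\le\rho$, let
$$\mu(r)=\min_{\|u\|=r}g(u)=\min\{f(u,v):\|u\|=r,\ \|v\|\le\rho\}.$$
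The sets $\{r:\mu(r)<0\}$ and $\{r:\mu(r)\le0\}$ are defined by existential formulas of constant degree with $n$ quantified variables. By the separation bound, the sign of $\mu$ is constant on $(0,r_0]$, where $r_0=2^{-2^a}\le\rho$ and $a$ is a fixed polynomial in $s$. By Lemma 2, the origin is a local minimum exactly when $\mu(r_0)\ge0$. It is strict exactly when $\mu(r_0)>0$.

The number $\mu(r_0)$ is a boundary point of the set $\{f(u,v):\|u\|=r_0,\ \|v\|\le\rho\}$. This set is defined by an existential formula with coefficients of $2^{\mathrm{poly}(s)}$ bits. A second use of the separation bound shows that either $\mu(r_0)=0$ or $|\mu(r_0)|\ge\eta$, where $\eta=2^{-2^J}$ and $J$ is a fixed polynomial in $s$. The reduction uses only these bounds and does not run quantifier elimination.

Now apply Newton's method:
$$v_0=0,\qquad v_{j+1}=v_j-\nabla^2_{vv}f(u,v_j)^{-1}\nabla_vf(u,v_j).$$
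By Lemma 1, the errors $e_j=\|v_j-\varphi(u)\|$ satisfy $e_0\le\gamma/16$, and $e_{j+1}\le e_j^2/\gamma$ as long as $\|v_j\|\le\rho$. By induction, $e_j\le\gamma16^{-2^j}$ and $\|v_j\|\le\rho/2$. Therefore $h(u)=f(u,v_J(u))$ satisfies
$$g(u)\le h(u)\le g(u)+e_J^2/2<g(u)+\eta .$$
Consequently, $\mu(r_0)\ge0$ exactly when $h\ge0$ on the sphere $\|u\|=r_0$. Likewise, $\mu(r_0)>0$ exactly when $h-\eta\ge0$ on that sphere.

For $k=1$ the sphere consists of two points, and we make one query for each. For $k\ge2$ we substitute
$$u=r_0\,\frac{(2t,\ \|t\|^2-1)}{\|t\|^2+1},\qquad t\in\mathbb R^{k-1}.$$
The image of this map is dense in the sphere, and $h$ is continuous.

It remains to build the circuit. The constants $r_0$ and $\eta$ come from repeated squaring. Each Newton step is Gaussian elimination on a positive definite matrix, so it needs no pivoting and never divides by zero. Hence $h$ and $h-\eta$ are computed by $\mathrm{poly}(s)$ operations $+,-,\times,\div$, with divisors that vanish at no real $t$.

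Carry a numerator and a denominator through each operation. No denominator has a real zero. The product of the final numerator and denominator is a circuit of polynomial size with the same sign as the function being tested. ∎
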